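# Near-Optimal Tracking by Data-Normalized Adaptive Filters With Independent Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data-normalized adaptive filter carries only its weight vector from one iteration to the next. This paper determines how much steady-state tracking accuracy this restriction costs. The regressors are iid and nondegenerate, the unknown weights follow a nondegenerate Gaussian random walk, the noise is Gaussian, and the statistics are known. In this setting, the best data-normalized filter is ε-NLMS with a fixed matrix step-size, and we compare it with the best of all causal estimators. Its normalized excess mean-square error is within 3 dB of the minimum for every regressor distribution, filter length, noise level, and speed of variation. Its entire error covariance matrix is within a factor of order $\sqrt{1+\ln\tau}$ of the minimum, where $\tau$ is the time constant of the filter. This order is exact and is attained with two weights. For zero-mean Gaussian regressors of any color, the factor is bounded by a (large) absolute constant, and the ordinary excess mean-square error is within a factor of six.**

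***Index Terms*—Adaptive filter, data nonlinearity, energy relation, Kalman filter, lower bound, modified Riccati equation, tracking.**

## I. INTRODUCTION

The Kalman filter tracks a drifting system by updating a matrix that summarizes all past regressors. Filters of the LMS family discard this information and compute their gain from the current regressor alone. A designer who uses such a filter would like to know which gain is best, and how much a more elaborate algorithm could improve on it.

Al-Naffouri and Sayed [1] gave an exact mean-square analysis of filters with scalar or matrix data nonlinearities, for independent regressors that need not be Gaussian or white. Related tracking analyses appear in [2], [3], and the choice of the nonlinearity is studied in [4], [5]. These works evaluate or optimize filters within a class. They do not limit what can be done outside it.

When the drift is vanishingly slow, a fixed matrix step-size is known to match the Kalman filter to first order (e.g., [6], [7]). Away from that limit, one has to deal with a random Riccati recursion. Its mean is bounded from above by the solution of a modified Riccati equation, and lower bounds are also available [8], [9], but they come with no guarantee of being close to the upper bound. The posterior Cramér–Rao bound [10] can be too small by a factor proportional to the filter length (see Section III). The two-sided bounds of [11] rely on concentration over many measurements taken at each instant, whereas an adaptive filter receives only one.

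This paper shows that, for random-walk tracking with iid regressors, the modified Riccati bound is always nearly attained. The filters analyzed in [1] therefore contain a nearly optimal tracker. To our knowledge, no earlier comparison holds uniformly over the regressor distribution, the filter length, and the noise and drift levels.

### A. Contributions of the Work

All results refer to the model of Section I-C.

a) Section II identifies the best data nonlinearity (Theorem 1). This step specializes a known argument for jump linear estimators [8], [9], [12] and is included for completeness.

b) Section III derives an energy relation for the Kalman filter. It shows that no estimator improves on the best data-normalized filter by more than 3 dB in normalized excess mean-square error (Theorem 2).

c) Section IV contains the main result (Theorem 3). It compares the two error covariance matrices, and hence all quadratic performance measures at once. The loss is at most of order $\sqrt{1+\ln\tau}$, and it is bounded for zero-mean Gaussian regressors.

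d) Section V shows that the order $\sqrt{\ln\tau}$ cannot be improved (Theorem 4).

### B. Notation

All data are real. Regressors are row vectors, and weights are column vectors. We write $\|x\|_\Sigma^2$ for $x^T\Sigma x$ or $x\Sigma x^T$, according to whether $x$ is a column or a row. Inequalities between symmetric matrices refer to the positive-semidefinite order. The positive part of a symmetric matrix $X$ is $X_+$, and $\|X\|_F$ is its Frobenius norm. For zero-mean jointly Gaussian variables,

$$\operatorname{Var}(z\mid\{y_s\})=\inf_\alpha\operatorname{Var}\Big(z-\sum_s\alpha_sy_s\Big)\tag{1}$$

where the infimum is over finitely supported coefficients.

### C. Tracking Model

The measurements and the unknown $M\times1$ vector satisfy

$$d(i)=u_iw_i^o+v(i),\qquad w_{i+1}^o=w_i^o+q_i,\qquad i\ge0$$

with $w_0^o$ deterministic. We assume the following throughout.

**AI.** The $u_i$ are iid copies of a vector $u$, and $\Pr\{ux\ne0\}>0$ for every $x\neq0$.

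**AN.** The sequences $v(i)$ and $q_i$ are iid, zero-mean Gaussian, and independent of each other and of the regressors. The noise variance is $\sigma^2>0$, and the drift covariance is $Q>0$.

No moments of $u$ are required unless stated. A *data-normalized filter* has the form

$$w_{i+1}=w_i+H[u_i]u_i^Te(i),\qquad e(i)=d(i)-u_iw_i\tag{2}$$

with $w_0$ deterministic and the step-size absorbed into the matrix $H[\cdot]$. A *causal estimator* is any function $w_i$ of $\{u_j,d(j):j<i\}$. Both may be designed with knowledge of the statistics, and the causal estimator may even know $w_0^o$.

Let $\tilde w_i=w_i^o-w_i$. The steady-state value of $E\|\tilde w_i\|_\Sigma^2$ is the mean-square deviation (MSD) when $\Sigma=I$, and the excess mean-square error (EMSE) when $\Sigma=R\triangleq Eu^Tu$.

## II. OPTIMUM DATA NONLINEARITY

### A. Completion of Squares

For $X\ge0$ and a column vector $k$, define

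$$\Psi_u(X,k)=(I-ku)X(I-ku)^T+\sigma^2kk^T,\qquad \Phi_u(X)=X-\frac{Xu^TuX}{\sigma^2+\|u\|_X^2}.$$

With $k_X=Xu^T/(\sigma^2+\|u\|_X^2)$, we have

$$\Psi_u(X,k)=\Phi_u(X)+(\sigma^2+\|u\|_X^2)(k-k_X)(k-k_X)^T.$$

Thus, $\Phi_u(X)$ is the minimum of $\Psi_u(X,k)$ over $k$. It follows that

$$X\ge\eta X',\quad X'\ge0,\quad0\le\eta\le1\quad\Longrightarrow\quad\Phi_u(X)\ge\eta\,\Phi_u(X').\tag{3}$$

### B. The Optimum Filter

Appendix A shows that there is a matrix $C>0$ satisfying

$$C\,E\left[\frac{u^Tu}{g[u]}\right]C=Q,\qquad g[u]\triangleq\sigma^2+\|u\|_C^2.\tag{4}$$

This is the modified Riccati equation $C=E\Phi_u(C)+Q$. Define the *time constant*

$$\tau\triangleq\lambda_{\max}(Q^{-1}C)\ge1.$$

For any filter (2) with finite second moments, the matrix $C_i=E\tilde w_i\tilde w_i^T$ obeys

$$C_{i+1}=E\Psi_u(C_i,H[u]u^T)+Q\ \ge\ E\Phi_u(C_i)+Q.$$

If $C_i\ge\eta C$ with $0\le\eta\le1$, then (3) gives

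$$C_{i+1}\ge\eta(C-Q)+Q\ge\big[\eta+(1-\eta)/\tau\big]C.$$

Starting from $\eta=0$, we obtain

$$C_i\ge\big[1-(1-1/\tau)^i\big]C.\tag{5}$$

Now take $H[u]=C/g[u]$. Then $C_{i+1}-C=\mathcal F(C_i-C)$, where

$$\mathcal F(X)=E(I-k_Cu)X(I-k_Cu)^T.$$

This linear map preserves order, and $\mathcal F(C)\le C-Q\le(1-1/\tau)C$. Hence $C_i-C=O((1-1/\tau)^i)$. Together with (5), this also shows that any two positive-definite solutions of (4) dominate each other.

**Theorem 1 (Optimum Nonlinearity):** *Under AI and AN, equation (4) has a unique solution $C>0$. The filter*

$$w_{i+1}=w_i+\frac{Cu_i^T}{\sigma^2+\|u_i\|_C^2}\,e(i)\tag{6}$$

*has steady-state error covariance $C$, and every filter (2) with finite second moments satisfies (5).* ◇

If $Q$ is diagonal and the law of $u$ is invariant under sign changes of its entries, then uniqueness forces $C$ to be diagonal, and (6) costs $O(M)$ operations per iteration. In general, it costs one product with a fixed matrix.

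### C. The Benchmark

Given the regressors, the model is linear and Gaussian. Every causal estimator therefore satisfies $E\|\tilde w_i\|_\Sigma^2\ge E\operatorname{Tr}(\Sigma P_i)$ for all $\Sigma\geq0$, with equality for the Kalman filter, where

$$P_{i+1}=\Phi_{u_i}(P_i)+Q,\qquad P_0=0.\tag{7}$$

The sequence $EP_i$ is nondecreasing by (3) and AI, because $P_1\ge P_0$. The bound $\Phi_u(X)\le\Psi_u(X,k_C)$ shows by induction that $EP_i\le C$, and the same induction applies if (7) is started at $C$. Consequently,

$$P\triangleq\lim_{i\to\infty}EP_i\le C$$

exists. It is the smallest steady-state error covariance of any causal estimator. Our task is to bound $P$ from below.

If the noise and drift are not Gaussian, the same $P$ is optimal among estimators that are affine in the $d(j)$, such as RLS and affine projection algorithms. All comparisons below remain valid for that class.

## III. ENERGY RELATION FOR THE KALMAN FILTER

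In [1], a free weighting matrix turns one energy relation into several performance results. We use the same device with a different energy, which measures how far $P_i$ lies below a reference matrix.

### A. Energy Flow

For $X\ge0$, let

$$\mathcal E(X)\triangleq\|(I-X)_+\|_F^2=\max_{N\ge0}\big\{2\operatorname{Tr}[N(I-X)]-\operatorname{Tr}N^2\big\}.\tag{8}$$

This function is nonincreasing in $X$ and takes values in $[0,M]$.

Consider first the drift. Choosing $N=(I-P_{i+1})_+\ge I-P_{i+1}$ in (8) gives

$$\mathcal E(P_{i+1}-Q)\ge\mathcal E(P_{i+1})+2\operatorname{Tr}[Q(I-P_{i+1})].\tag{9}$$

Consider next the measurement. Let $X=I-(I-P_i)_+$, so that $0\le X\le I$, $X\le P_i$, and $\mathcal E(X)=\mathcal E(P_i)$. Put $m_k=u_iX^ku_i^T$ and $y=m_2/(\sigma^2+m_1)$. By (3),

$$\mathcal E(\Phi_{u_i}(P_i))-\mathcal E(P_i)\le\|I-\Phi_{u_i}(X)\|_F^2-\|I-X\|_F^2=\frac{2(m_2-m_3)}{\sigma^2+m_1}+y^2.$$

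The right-hand side vanishes if $m_1=0$. Otherwise, the Cauchy–Schwarz inequality $m_3\ge m_2^2/m_1$ bounds it by

$$2y-\frac{2\sigma^2+m_1}{m_1}\,y^2\le\frac{m_1}{2\sigma^2+m_1}\le\frac{\|u_i\|^2}{2\sigma^2+\|u_i\|^2}.$$

Combining this with (9), we get

$$\mathcal E(P_{i+1})+2\operatorname{Tr}[Q(I-P_{i+1})]\le\mathcal E(P_i)+\frac{\|u_i\|^2}{2\sigma^2+\|u_i\|^2}.\tag{10}$$

A measurement thus supplies less than one unit of energy, however small the noise is.

For any $S>0$, recursion (7) is unchanged when $(u_i,P_i,Q)$ is replaced by $(u_iS^{1/2},\,S^{-1/2}P_iS^{-1/2},\,S^{-1/2}QS^{-1/2})$. We apply (10) in these coordinates, take expectations, and average over time. Since $\mathcal E$ is bounded, the result is

$$\operatorname{Tr}(S^{-1}QS^{-1}P)\ge\operatorname{Tr}(S^{-1}Q)-\frac12E\left[\frac{\|u\|_S^2}{2\sigma^2+\|u\|_S^2}\right].\tag{11}$$

### B. Normalized EMSE

By the *normalized EMSE* of a causal estimator we mean the steady-state value of

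$$E\left[\frac{(u_i\tilde w_i)^2}{g[u_i]}\right]=E\|\tilde w_i\|_{\Sigma_*}^2,\qquad\Sigma_*\triangleq E\left[\frac{u^Tu}{g[u]}\right]=C^{-1}QC^{-1}.$$

The same function $g$ from (4) is used for all estimators. Choose $S=C$ in (11). Since

$$\operatorname{Tr}(C^{-1}Q)=\operatorname{Tr}(\Sigma_*C)=E\big[\|u\|_C^2/g[u]\big],$$

we obtain $\operatorname{Tr}(\Sigma_*P)\ge\frac12\operatorname{Tr}(\Sigma_*C)$.

### C. Ordinary EMSE

Suppose that $R$ is finite. Let $S_0>0$ solve $S_0RS_0=Q$, and define

$$\gamma\triangleq\operatorname{Tr}\big[(R^{1/2}QR^{1/2})^{1/2}\big],\qquad \beta\triangleq\frac\gamma2+\sqrt{\frac{\gamma^2}4+\sigma^2}.$$

Then $\gamma=\operatorname{Tr}(RS_0)=\operatorname{Tr}(S_0^{-1}Q)$ and $\beta^2=\sigma^2+\gamma\beta$. Choosing $S=\beta S_0$ in (11) and applying Jensen's inequality gives

$$\operatorname{Tr}(RP)\ge\gamma\beta-\frac{\beta^2}2\cdot\frac{\gamma\beta}{2\sigma^2+\gamma\beta}\ge\frac{\gamma\beta}2.$$

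For a matching upper bound, suppose that

$$E(ux)^4\le\kappa_u(x^TRx)^2\quad\text{for all }x.\tag{12}$$

Let $m>0$ solve $m^2=\sigma^2+\kappa_u\gamma m$. Since $\kappa_u\geq1$, we have $m\le\kappa_u\beta$. Consider (2) with the constant matrix $H=S_0/m$, and write $\zeta_i=E\|\tilde w_i\|_R^2$. Expanding $S_0$ in its eigenvectors and applying the Cauchy–Schwarz inequality gives $E[\|u\|_{S_0}^2(ux)^2]\le\kappa_u\gamma\,x^TRx$. Therefore,

$$E\|\tilde w_{i+1}\|_{S_0^{-1}}^2\le E\|\tilde w_i\|_{S_0^{-1}}^2-\frac{2\zeta_i}m+\frac{\gamma(\kappa_u\zeta_i+\sigma^2)}{m^2}+\gamma.$$

Averaging over time yields

$$\liminf_i\zeta_i\le\frac{\gamma(\sigma^2+m^2)}{2m-\kappa_u\gamma}=\gamma m.$$

By (5), $\operatorname{Tr}(RC)\le\gamma m\le\kappa_u\gamma\beta$. We have proved the following.

**Theorem 2 (3-dB Bound):** *Under AI and AN, the normalized EMSE of (6) is at most twice that of any causal estimator:*

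$$\operatorname{Tr}(\Sigma_*C)\le2\operatorname{Tr}(\Sigma_*P).$$

*If (12) also holds, then the ordinary EMSEs satisfy*

$$\tfrac12\gamma\beta\le\operatorname{Tr}(RP)\le\operatorname{Tr}(RC)\le\kappa_u\gamma\beta.\tag{13}$$

*The first inequality in (13) requires only that $R$ be finite. For zero-mean Gaussian regressors, $\kappa_u=3$, so that the two EMSEs differ by a factor of at most six.* ◇

As an example, let $Q=qI$, and let the entries of $u$ be iid and symmetric. By uniqueness, $C=cI$, and (6) is ordinary ε-NLMS with unit step-size and $\epsilon=\sigma^2/c$. Since $\Sigma_*$ is a multiple of $I$, the MSD of this filter is within 3 dB of the minimum.

If also $R=I$, then (13) bounds the EMSE of every estimator from below by $M^2q/2$. In comparison, the posterior Cramér–Rao bound on $P$ solves $X=(X^{-1}+R/\sigma^2)^{-1}+Q$, and the resulting EMSE bound tends to $Mq$ as $\sigma\to0$.

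## IV. ARBITRARY WEIGHTING MATRICES

A trace inequality leaves open the possibility that the Kalman filter is far better in directions that carry little weight. To bound its advantage in every direction, we proceed in two steps. First, a direction can be estimated unusually well only if some measurements are unusually predictable from the others. Second, predicting a measurement is itself the problem of estimating a direction. These two facts produce an inequality that can be solved.

The first step uses the classical symmetrization device [13]. Leave-one-out quantities have been used for distribution-free lower bounds in static least squares in [14].

### A. Change of Variables

Let $a=uC^{1/2}/\sqrt{g[u]}$, define $a_i$ likewise, and let $X_i=C^{-1/2}w_i^o$. Then $d(i)/\sqrt{g[u_i]}$ is a measurement of $a_iX_i$ in noise of variance $1-\|a_i\|^2$. Equation (4) becomes

$$\Theta\triangleq Ea^Ta=C^{-1/2}QC^{-1/2},\qquad\tau^{-1}I\le\Theta\le I.\tag{14}$$

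In these coordinates, the regressor and the drift have the same second-moment matrix. Introduce

$$\rho(a)\triangleq1-\|a\|^2+\|a\|_\Theta^2=\frac{\sigma^2+\|u\|_Q^2}{\sigma^2+\|u\|_C^2}\in[1/\tau,1].$$

Let $\ell$ and $\kappa$ be the smallest constants such that

$$E\left[\ln\frac1{\rho(a)}\,a^Ta\right]\le\ell\,\Theta,\qquad E(ah)^4\le\kappa\,(h^T\Theta h)^2\quad\text{for all }h.$$

The loss will be governed by

$$L\triangleq\min\{1+\ell,\ 2+\ln3\kappa\},\qquad1\le L\le1+\ln\tau.\tag{15}$$

In the rest of this section, variances and covariances are conditional on the regressors.

### B. An Auxiliary Stationary Model

For $\lambda>0$, let $W_\lambda(t)$, $t\in\mathbb R$, be a zero-mean stationary Gaussian process with covariance function $\lambda\exp(-|t|\Theta/2\lambda)$. Its component along an eigenvector of $\Theta$ with eigenvalue $\theta$ has spectral density

$$\frac{\theta}{\omega^2+\theta^2/4\lambda^2}.$$

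This density increases with $\lambda$ and is bounded by $\theta/\omega^2$. The following properties hold for finite sums with row-vector coefficients $c_k$.

1) **Monotonicity.** The variance of $\sum_kc_kW_\lambda(t_k)$ is nondecreasing in $\lambda$.

2) **Increments.** For nonoverlapping intervals $[s_k,t_k]$, Parseval's identity gives

$$\operatorname{Var}\sum_kc_k\big[W_\lambda(t_k)-W_\lambda(s_k)\big]\le\sum_k(t_k-s_k)\|c_k\|_\Theta^2.\tag{16}$$

3) **Scaling.** The processes $\sqrt2\,W_\lambda(t/2)$ and $W_{2\lambda}(t)$ have the same law.

Extend $\{a_s\}$ to an iid sequence indexed by all integers. *Model $\lambda$* consists of the measurements

$$y_s=a_sW_\lambda(s)+\sqrt{\rho(a_s)}\,n_s$$

where the $n_s$ are iid standard Gaussian, and the three sequences are independent. For a unit row vector $f$, define

$$V_\lambda(f)\triangleq\operatorname{Var}\big(fW_\lambda(0)\mid y_s,\ s\ne0\big),\qquad p_f(x)\triangleq\Pr\{V_{2x}(f)<x\}.$$

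The random variable $V_\lambda(f)$ depends only on $\{a_s:s\ne0\}$ and is at most $\lambda$. By (1) and property 1), it is nondecreasing in $\lambda$.

### C. Leave-One-Out Variances

For $a_0\ne0$, put $f_0=a_0/\|a_0\|$ and

$$Z\triangleq\int_{\rho(a_0)}^\infty\mathbf 1\{V_{2x}(f_0)<x\}\,\frac{dx}{x^2}.$$

Put $Z=0$ if $a_0=0$. We claim that in model $\lambda$, for every $\lambda\le1$,

$$\frac1{\operatorname{Var}(y_0\mid y_s,\ s\ne0)}\le\frac2\lambda+Z.\tag{17}$$

If $a_0=0$, the variance equals one. Otherwise, it equals $\rho(a_0)+\|a_0\|^2V_\lambda(f_0)$. This is at least $\max\{\rho(a_0),V_\lambda(f_0)\}$, because $\rho(a_0)\ge1-\|a_0\|^2$ and $V_\lambda(f_0)\le1$. Its reciprocal is therefore at most

$$\int_{\rho(a_0)}^\infty\mathbf 1\{V_\lambda(f_0)<x\}\,\frac{dx}{x^2}.$$

The range $x>\lambda/2$ contributes at most $2/\lambda$. On the remaining range, $V_{2x}(f_0)\le V_\lambda(f_0)$. This proves (17).

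Let $\Gamma$ be the smallest constant such that

$$E\big[Z\,a_0^Ta_0\big]\le\Gamma\,\Theta.\tag{18}$$

It is finite because $Z\le\tau$. We write $Z_j$ for the variable $Z$ computed from the shifted sequence $\{a_{j+s}\}_s$.

### D. Symmetrization

We now bound $p_f$ in terms of $\Gamma$. Fix a unit row vector $f$, a number $\lambda\le1/2$, and an integer $n\ge1$. Place *two* measurements at each integer time $s$ with $1\le|s|\le n$:

$$\hat y_j=a_jW_\lambda(\lfloor j/2\rfloor)+\sqrt{\rho(a_j)}\,n_j,\qquad j\in J\triangleq\{j:1\le|\lfloor j/2\rfloor|\le n\}.$$

Let $K>0$ be their covariance matrix. The covariance of $\hat y_j$ with $fW_\lambda(0)$ is $\lambda b_j$, where

$$b_j=a_j\exp\big(-|\lfloor j/2\rfloor|\,\Theta/2\lambda\big)f^T.$$

Let $V^{(n)}$ be the variance of $fW_\lambda(0)$ given the even-indexed $\hat y_j$. These measurements form a truncated copy of model $\lambda$, so that

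$$\Pr\{V^{(n)}<\lambda/2\}\uparrow p_f(\lambda/2)\quad\text{as }n\to\infty.\tag{19}$$

*1) Removing the off-diagonal entries of $K^{-1}$:* Let $\tilde b_j=(-1)^jb_j$. Since $\tilde b$ and $b$ agree on the even indices, (1) shows that $\lambda-V^{(n)}$ is the maximum of $2\lambda\alpha^T\tilde b-\alpha^TK\alpha$ over vectors $\alpha$ supported on those indices. Dropping the restriction on $\alpha$ gives

$$\lambda-V^{(n)}\le\lambda^2\,\tilde b^TK^{-1}\tilde b=\Big\|\sum_s\xi_s\Big\|^2$$

where, in terms of the coordinate vectors $\mathbf e_j$,

$$\xi_s=\lambda K^{-1/2}\big(b_{2s}\mathbf e_{2s}-b_{2s+1}\mathbf e_{2s+1}\big).$$

Interchanging $a_{2s}$ and $a_{2s+1}$ preserves the law of the regressors. It permutes the corresponding entries of $b$ and $K$, and its effect on $\|\sum\xi_s\|^2$ is the same as changing the sign of $\xi_s$. Hence $\|\sum\xi_s\|^2$ has the law of $\|\sum\varepsilon_s\xi_s\|^2$, where the $\varepsilon_s$ are independent uniform signs.

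Given the regressors, the latter quantity has mean

$$D=\sum_s\|\xi_s\|^2\le2\lambda^2\sum_jb_j^2(K^{-1})_{jj}$$

and second moment $D^2+2\sum_{s\ne t}(\xi_s^T\xi_t)^2\le3D^2$. Let $\varphi(y)=\min\{1,y,3y^2\}$. Markov's inequality gives

$$\Pr\{V^{(n)}<\lambda/2\}\le E\,\varphi\Big(4\lambda\sum_jb_j^2(K^{-1})_{jj}\Big).\tag{20}$$

*2) Bounding the diagonal entries:* Let $K'$ be the covariance matrix obtained when $W_\lambda(\lfloor j/2\rfloor)$ is replaced by $W_\lambda(j/2)$ in $\hat y_j$. By (16) and $\|a_j\|_\Theta^2\le\rho(a_j)$,

$$\operatorname{Var}\sum_j\alpha_ja_jW_\lambda(j/2)\le2\operatorname{Var}\sum_j\alpha_ja_jW_\lambda(\lfloor j/2\rfloor)+\sum_j\alpha_j^2\rho(a_j).$$

Adding the noise variance $\sum_j\alpha_j^2\rho(a_j)$ to both sides shows that $K'\le2K$.

Let $K''$ be the covariance matrix of $\{y_j:j\in J\}$ in model $2\lambda$. Property 3) gives $K''\le2K'$, and hence $K^{-1}\le4(K'')^{-1}$. The $j$th diagonal entry of $(K'')^{-1}$ is the reciprocal of the variance of $y_j$ given the other measurements in $J$. Conditioning also on those outside $J$ can only lower this variance. Thus, (17) gives

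$$(K^{-1})_{jj}\le4\big(\lambda^{-1}+Z_j\big).\tag{21}$$

*3) Averaging:* Put $Y=\sum_jb_j^2$. By (14) and the inequality $\sum_{s\ge1}\theta e^{-s\theta/\lambda}\le\lambda$,

$$EY\le4\sum_{s\ge1}f\,\Theta e^{-s\Theta/\lambda}f^T\le4\lambda.$$

This bound does not depend on $M$ or on the eigenvalues of $\Theta$. Minkowski's inequality gives $EY^2\le\kappa(4\lambda)^2$, and (18) gives $E\sum_jb_j^2Z_j\le4\lambda\Gamma$.

The function $\varphi$ is nondecreasing and has slope at most two. Therefore, (20) and (21) yield

$$\Pr\{V^{(n)}<\lambda/2\}\le E\varphi(16Y)+32\lambda\,E\sum_jb_j^2Z_j\le\varphi_\kappa(64\lambda)+128\lambda^2\Gamma$$

where $\varphi_\kappa(y)=\min\{1,y,3\kappa y^2\}$. Setting $\lambda=2x$ and using (19), we arrive at

$$p_f(x)\le\varphi_\kappa(128x)+G^2x^2,\qquad G\triangleq\sqrt{512\,\Gamma}.\tag{22}$$

We derived (22) for $x\le1/4$. It also holds for larger $x$, since its first term then equals one.

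### E. Solving for $G$

Because $a_0$ is independent of the other regressors, for $a_0\neq0$ we have

$$E[Z\mid a_0]=\int_{\rho(a_0)}^\infty p_{f_0}(x)\frac{dx}{x^2}\le128\int_{\rho(a_0)}^\infty\varphi_\kappa(y)\frac{dy}{y^2}+\int_0^\infty\min\{1,G^2x^2\}\frac{dx}{x^2}.$$

The first integral on the right is at most $\min\{1+\ln(1/\rho(a_0)),\,2+\ln3\kappa\}$, and the second equals $2G$. Multiplying by $a_0^Ta_0$ and averaging, we find that $\Gamma\le128L+2G$, that is,

$$G^2\le256^2L+1024\,G.$$

Since $G$ is finite and $L\ge1$, it follows that $G\le256(2+\sqrt5)\sqrt L<1100\sqrt L$. Substitution into (22) shows that, for every unit $f$,

$$\Pr\{V_{2x_0}(f)\ge x_0\}\ge1-\frac{128}{2200}-\frac14>\frac23,\qquad x_0\triangleq\frac1{2200\sqrt L}.\tag{23}$$

### F. Return to the Random Walk

Let $P_i'$ solve (7) with $P_0'=C$. It is the Kalman covariance for the problem in which $X_0$ is standard Gaussian. For row vectors $c_0,\dots,c_i$, put $T_s=\sum_{t=s}^ic_t$. In that problem,

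$$\mathcal V\triangleq\operatorname{Var}\sum_{s=0}^ic_sX_s=\|T_0\|^2+\sum_{s=1}^i\|T_s\|_\Theta^2.$$

Summation by parts gives

$$\sum_{s=0}^ic_sW_\lambda(s)=T_0W_\lambda(0)+\sum_{s=1}^iT_s\big[W_\lambda(s)-W_\lambda(s-1)\big].$$

By (16), this sum has variance at most $2\mathcal V$ when $\lambda\le1$. Moreover, $c_s=T_s-T_{s+1}$ (with $T_{i+1}=0$) and $\Theta\le I$ imply $\sum_s\|c_s\|_\Theta^2\le4\mathcal V$.

Take $c_i=f$ and $c_s=-\alpha_sa_s$ for $s<i$. The definition of $\rho$ then gives

$$\operatorname{Var}\Big(fW_\lambda(i)-\sum_{s=0}^{i-1}\alpha_sy_s\Big)\le6\Big[\mathcal V+\sum_{s=0}^{i-1}\alpha_s^2\big(1-\|a_s\|^2\big)\Big].$$

The minimum of the bracket over $\alpha$ is $fC^{-1/2}P_i'C^{-1/2}f^T$. The left-hand side is at least a time-shifted copy of $V_\lambda(f)$. With $\lambda=2x_0$, (23) shows that

$$\Pr\big\{fC^{-1/2}P_i'C^{-1/2}f^T\ge x_0/6\big\}\ge2/3\quad\text{for all }i.\tag{24}$$

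It remains to remove the initial condition. We have $Q\ge P_i'/\operatorname{Tr}(Q^{-1}P_i')$. By (3) and induction, $P_i\ge\eta_iP_i'$, where

$$\eta_0=0,\qquad1-\eta_{i+1}=(1-\eta_i)\left(1-\frac1{\operatorname{Tr}(Q^{-1}P_{i+1}')}\right).$$

Since $EP_i'\le C$, Fatou's lemma shows that $\liminf_i\operatorname{Tr}(Q^{-1}P_i')<\infty$ almost surely. Hence $\eta_i\to1$ almost surely, and (24) yields

$$fC^{-1/2}PC^{-1/2}f^T\ge\frac23\cdot\frac{x_0}6=\frac1{19800\sqrt L}.$$

Appendix B bounds $L$ for Gaussian regressors, which completes the proof of the main result.

**Theorem 3 (Near-Optimality in Every Direction):** *There is an absolute constant $c_*$ such that, under AI and AN,*

$$P\ \le\ C\ \le\ c_*\sqrt L\;P\ \le\ c_*\sqrt{1+\ln\tau}\;P$$

*with $L$ defined by (15). Thus, for all $\Sigma\ge0$ simultaneously, the steady-state value of $E\|\tilde w_i\|_\Sigma^2$ for the filter (6) is at most $c_*\sqrt L$ times that of any causal estimator. If $u$ is zero-mean Gaussian, then $L\le38$ for all $M$, $R$, $Q$, and $\sigma^2$.* ◇

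The proof gives $c_*=2\times10^4$, which has not been optimized. Theorem 3 determines how the loss can depend on the problem, while Theorem 2 supplies constants small enough for design.

## V. A WORST-CASE EXAMPLE

We now show that the square root of the logarithm is necessary. Suppose two nearly parallel regressors arrive $\Delta$ instants apart. Subtracting the two measurements cancels their common component and gives information of order $1/\Delta$ about a weakly excited direction. Averaging over $\Delta$ produces a harmonic sum.

Let $M=2$, let $N$ be a large integer, and put $p=1/N$ and $\sigma^2=p$. Take

$$u=\begin{cases}(1,\pm\sqrt p),&\text{with probability }p/2\text{ each}\\(0,N),&\text{with probability }p^2\\(0,0),&\text{otherwise}\end{cases}$$

and let $Q=E[u^Tu/(\sigma^2+\|u\|^2)]$. Then $C=I$ by (4). The matrix $Q$ is diagonal, with

$$p/2\le Q_{11}\le p,\qquad p^2\le Q_{22}\le2p^2.$$

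Hence $\tau\le N^2$. Also, $R=\operatorname{diag}(p,1+p^2)$, so that $\operatorname{Tr}(RC)\ge1$.

Call a block of $N$ consecutive instants *useful with gap $\Delta$* if exactly two of its regressors have first entry one, and these two are $\Delta$ instants apart and have opposite second entries. For $1\le\Delta\le N/2$, this event has probability

$$\tfrac12(N-\Delta)p^2(1-p)^{N-2}\ge\frac p{4e}.$$

In a useful block, let $t_+$ and $t_-$ be the instants with positive and negative second entry. The statistic $[d(t_+)-d(t_-)]/(2\sqrt p)$ equals the average of the second weight at these two instants, plus an error of variance

$$\frac{\Delta Q_{11}+2\sigma^2}{4p}\le\frac{\Delta+2}4.$$

Given the regressors, these errors are independent across disjoint blocks and independent of the second weight. Assign the score $4/(\Delta+2)$ to a useful block and zero to any other block. The score is at most $4/3$, and its mean is at least $c_1p\ln N$ for an absolute constant $c_1>0$.

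Let $A$ be the total score of the $n=\lceil N/\sqrt{\ln N}\rceil$ blocks that precede a time $i\ge nN$. Then $EA\ge c_1\sqrt{\ln N}$ and $\operatorname{Var}A\le\frac43EA$. By Chebyshev's inequality,

$$\Pr\{A<EA/2\}\le\frac{16}{3EA}.$$

There are two cases.

1) If $A\ge EA/2$, estimate the second weight at time $i$ by the score-weighted average of the block statistics. The errors contribute a variance of at most $1/A$, and the drift contributes at most $nNQ_{22}$. Thus, $(P_i)_{22}\le2/EA+nNQ_{22}$.

2) Otherwise, use $(P_i)_{22}\le(P_{i-nN})_{22}+nNQ_{22}$. The matrix $P_{i-nN}$ is independent of $A$ and has mean at most $I$.

Since $nNQ_{22}\le4/\sqrt{\ln N}$, the $(2,2)$ entry of $P$ satisfies

$$P_{22}\le\frac2{EA}+\frac{16}{3EA}+\frac4{\sqrt{\ln N}}=O\left(\frac1{\sqrt{\ln N}}\right).$$

Therefore, $\operatorname{Tr}(RP)\le p+2P_{22}=O(1/\sqrt{\ln N})$. A change of coordinates that makes $R=I$ preserves $\tau$ and turns the EMSE into the MSD. Taking $N=\lfloor\sqrt t\rfloor$ and invoking Theorem 3 for the upper bound, we obtain the following.

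**Theorem 4 (Exact Order of the Worst-Case Loss):** *Let $\mathcal G(t)$ be the supremum of $\operatorname{Tr}(RC)/\operatorname{Tr}(RP)$ over all filter lengths and all models that satisfy AI and AN, with finite $R$ and $\tau\le t$. There is an absolute constant $c>0$ such that, for all sufficiently large $t$,*

$$c\sqrt{\ln t}\ \le\ \mathcal G(t)\ \le\ c_*\sqrt{1+\ln t}.$$

*The lower bound already holds with $M=2$ and bounded regressors. The same statements hold for the MSD ratio $\operatorname{Tr}C/\operatorname{Tr}P$.* ◇

## VI. CONCLUDING REMARKS

For random-walk tracking with iid regressors and known statistics, memory of past regressors has limited value in steady state. It is worth at most 3 dB in normalized EMSE. In other quadratic measures, its worst-case value grows as the square root of the logarithm of the time constant, and it stays bounded for zero-mean Gaussian regressors.

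The best constants in Theorems 2 and 3 remain open. The results do not cover tapped-delay-line regressors, which violate AI. They also do not compare initial convergence, where least-squares methods can be much faster.

## APPENDIX A
## EXISTENCE OF A SOLUTION TO (4)

We minimize an objective of the kind used for M-estimators of scatter [15]. For $X>0$, let

$$F(X)=E\ln\frac{\sigma^2+\|u\|_X^2}{\sigma^2+\|u\|^2}+\operatorname{Tr}(QX^{-1}).$$

The ratio lies between $\min\{1,\lambda_{\min}(X)\}$ and $\max\{1,\lambda_{\max}(X)\}$. Thus, $F$ is finite and continuous, and

$$F(X)\ge\ln\min\{1,\lambda_{\min}(X)\}+\frac{\lambda_{\min}(Q)}{\lambda_{\min}(X)}.$$

On a sublevel set of $F$, therefore, $\lambda_{\min}(X)$ is bounded away from zero.

Suppose $\lambda_{\max}(X_n)\to\infty$ within such a set. Along a subsequence, the corresponding unit eigenvectors converge to some $x$. The integrand is uniformly bounded below and tends to infinity on the event $\{ux\ne0\}$, which has positive probability by AI. Fatou's lemma gives $F(X_n)\to\infty$, a contradiction.

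Hence $F$ has a minimizer $C>0$. The matrix $u^Tu/(\sigma^2+\|u\|_X^2)$ is bounded uniformly in $u$ for $X$ near $C$, so we may differentiate under the expectation. This gives $E[u^Tu/g[u]]=C^{-1}QC^{-1}$, which is (4).

## APPENDIX B
## $L\le38$ FOR ZERO-MEAN GAUSSIAN REGRESSORS

Write $a=x/\sqrt g$, where $x=uC^{1/2}$ and $g=\sigma^2+\|x\|^2$. Rotating $x$, or scaling $x$ and $\sigma$ together, does not change $L$. We may therefore assume that the entries $x_j$ are independent with variances $\nu_1\ge\dots\ge\nu_M>0$, and that $Eg=1$. By the Cauchy–Schwarz inequality,

$$E(ah)^2\ge(E|xh|)^2=\frac2\pi E(xh)^2.\tag{25}$$

By sign symmetry, $\Theta$ is diagonal. Its entries satisfy $\theta_j\ge2\nu_j/\pi$.

*Case 1: $\nu_1\le1/10$.* Concavity of the logarithm and $\sigma^2+\sum_j\nu_j=1$ give, for $t\geq0$,

$$Ee^{-tg}=e^{-t\sigma^2}\prod_j(1+2t\nu_j)^{-1/2}\le(1+t/5)^{-5}.$$

Hence

$$Eg^{-4}=\frac16\int_0^\infty t^3\,Ee^{-tg}\,dt\le\frac{625}{24}.$$

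Now $E(ah)^4\le[E(xh)^8\,Eg^{-4}]^{1/2}$ and $E(xh)^8=105\,[E(xh)^2]^4$. Together with (25), these give

$$\kappa\le\frac{\pi^2}4\sqrt{\frac{105\cdot625}{24}}<130$$

so that $L\le2+\ln390<8$.

*Case 2: $\nu_1>1/10$.* Here $\theta_1>1/16$, so that $\rho(a)\ge a_1^2/16$, where $a_j$ now denotes the $j$th entry of $a$. The matrix $E[\ln(1/a_1^2)\,a^Ta]$ is diagonal by sign symmetry. Its first entry is at most $1/e\le6\theta_1$.

For $j>1$, condition on $x_2,\dots,x_M$, and write $g=x_1^2+b^2$ with $b>0$. Consider the averages over $x_1$

$$I_0=E\frac1{x_1^2+b^2},\qquad I_1=E\frac{\ln(1+b^2/x_1^2)}{x_1^2+b^2}.$$

The density of $x_1$ is at most $\psi=(2\pi\nu_1)^{-1/2}$. Therefore,

$$I_1\le\frac\psi b\int_{-\infty}^\infty\frac{\ln(1+t^{-2})}{1+t^2}\,dt=\frac{2\pi\psi\ln2}b.$$

If $b^2\le\nu_1$, integration over $|x_1|\le b$ gives $I_0\ge\pi\psi e^{-1/2}/(2b)$, and so $I_1\le5I_0$. If $b^2>\nu_1$, then $I_1\le\sqrt{2\pi}\,\ln2/\nu_1<18$. In both cases, $I_1\le5I_0+18$. Multiplying by $x_j^2$ and averaging gives

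$$E\big[a_j^2\ln(1/a_1^2)\big]\le5\theta_j+18\nu_j\le(5+9\pi)\theta_j<34\,\theta_j.$$

Thus, $\ell\le34+\ln16$ and $L\le1+\ell<38$.
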